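# ABOUT THE NUMBER OF LINEAR PROGRAMS IN DUAL CERTIFICATES OF DISJUNCTIVE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract:** A piecewise linear program with $T$ two-term disjunctions can be solved, and its optimal value certified, by $2^T$ linear programs. We ask how far this family can be shortened if arbitrary new linear inequalities in the variables of the problem may be introduced and all propositional reasoning is free of charge. Without any complexity hypothesis, we prove that some mixed 0–1 problems of polynomial size need $\Omega(2^T/T^2)$ linear programs. An explicit problem with $n$ variables, $O(n)$ constraints and $O(n)$-bit coefficients needs certificates of size $2^{\Omega(n)}$, even if all its variables are treated as integers. The bounds cover branch-and-cut with general split disjunctions and unrestricted conflict learning, provided that no variables are added. This proviso is necessary: after adding variables defined by discrete maxima and minima, polynomially many linear programs suffice for every rational mixed 0–1 problem with explicitly bounded variables.

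**Keywords:** Disjunctive programming, piecewise linear functions, duality, branch-and-cut, lower bounds, σ-extension.

## 1. INTRODUCTION

Optimization of continuous piecewise linear functions (*k-functions*, in the terminology of Eremin [1]) produces feasible sets built from polyhedra by unions as well as intersections. If a variable is introduced for every maximum or minimum of two terms, the problem takes the form

$$\max\Big\{(c,y)\ \Big|\ y\in M_0\cap\bigcap_{t=1}^{T}(M_t^0\cup M_t^1)\Big\},\tag{1.1}$$

where $M_0,M_t^0,M_t^1\subset\mathbf R^n$ are polyhedra. Mixed 0–1 programs have the same form [2]. Opening the brackets gives $2^T$ partial problems

$$L_z:\ \max\{(c,y)\mid y\in M_0\cap M_1^{z_1}\cap\dots\cap M_T^{z_T}\},\qquad z\in\{0,1\}^T.\tag{1.2}$$

The duality theory of [1] rests on this family. A dual solution, like a saddle point of the disjunctive Lagrangian, contains one vector of multipliers for each partial problem. Accordingly, the solution scheme of [1] has two parts: a logical part, and a concluding family of linear programs.

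Cutting plane methods, branch-and-cut and satisfiability solvers for linear arithmetic have the same two parts. They also invent new inequalities, so that one linear program may serve many $z$ at once. This raises the question studied here. *How many linear programs are needed if the new inequalities are chosen in the best possible way and the logical part costs nothing?*

Section 2 makes the question precise through the notion of a *certificate*. The answers are as follows.

1) An explicit problem with $n=6m+1$ variables, $O(m)$ constraints and $O(m)$-bit coefficients has optimal value $0$, but every certificate that the value is less than $1$ has size $\Omega(2^{m/5}/m^7)$. This remains true if all variables are declared integer (Theorem 4.1). The problem expresses the identity $a(b\xi)=b(a\xi)$.

2) For some mixed 0–1 problems of size polynomial in $T$, every certificate of the exact optimal value contains $\Omega(2^T/T^2)$ linear programs (Theorem 5.1). Thus, in the worst case, the family (1.2) is optimal up to a factor $O(T^2)$. The construction involves a random choice.

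3) The bound in 1) also holds for maximizing over a box an explicit k-function written with $6m$ cut-offs $(\cdot)^+$ in two layers (Theorem 6.1).

4) In 1)–3) the certificate uses only the variables of the problem. If variables may be added by the σ-operation of [1], that is, by discrete maximum, then polynomially many linear programs suffice for every rational mixed 0–1 problem with explicitly bounded variables (Theorem 7.1).

The lower bounds do not cover nonlinear, symmetry or dominance arguments. They need variables that are continuous or have a large integer range, so they give no bounds for purely Boolean formulas.

Earlier lower bounds concern more special methods. Interpolation gives bounds of the form $2^{n^{\varepsilon}}$ for compact 0–1 problems in the case of cutting planes [3], split cuts [4] and branching trees with general disjunctions [5]. Bounds exponential in the number of integer variables are known for trees that branch on these variables only, for polytopes with exponentially many constraints or their extended formulations [6, 7]. Optimality of enumeration for neural networks was shown in [8] under the Exponential Time Hypothesis.

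Systems in which disjunctions of new inequalities can be stored and reused were defined in [9, 10]. The superpolynomial bounds known to us for such systems restrict the length of the disjunctions [9], forbid new inequalities [11], or admit only equations [12]. We need none of these restrictions. The plan of the proof is to construct false solutions of which each inference excludes only a few, as in the method of approximations [13]. The construction of these false solutions appears to be new.

## 2. CERTIFICATES AND VIRTUAL POINTS

### 2.1. Definitions

An *inequality* is a condition $\ell\ge0$ or $\ell>0$, where $\ell$ is an affine function on $\mathbf R^n$ with arbitrary real coefficients. An equation is a pair of inequalities. A *system* $\Sigma$ is a propositional formula whose atoms are inequalities. Some variables may be declared integer.

An *assignment* gives a truth value to every inequality. We require only that positive multiples receive the same value, and that $\ell\ge0$ and $-\ell>0$ receive opposite values. An assignment need not come from a point of $\mathbf R^n$. Geometric information is supplied by statements of two kinds.

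- A *conflict* is a finite set of inequalities with no common real solution. An assignment *violates* it if it makes all these inequalities true.
- A *split* is a disjunction $(\ell\le0)\vee(\ell\ge1)$, where $\ell$ has integer coefficients and an integer constant term and involves only integer variables. An assignment *violates* it if it makes both terms false.

A conflict is what one linear program, or one vector of multipliers, establishes.

A *certificate* for $\Sigma$ is a finite set of conflicts and splits such that every assignment satisfying $\Sigma$ violates at least one of them. Its *size* is the number of its members. The propositional work needed to check this property is not counted.

A solution of $\Sigma$ defines an assignment that violates nothing, so a certificate proves that $\Sigma$ has no solution. A *certificate of the bound* $(c,y)\le\gamma$, respectively $(c,y)<\gamma$, is a certificate for the constraints together with $(c,y)>\gamma$, respectively $(c,y)\ge\gamma$.

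### 2.2. Methods that produce certificates

A true bound for (1.1) always has a certificate of size at most $2^T$, with one conflict for each problem (1.2). This corresponds to the dual of [1]. Other standard steps translate as follows.

- Deriving an inequality as a linear consequence of others costs one conflict, made of the premises and the negated conclusion. Closing a node of a search tree by linear programming also costs one conflict.
- Branching on a general integer disjunction costs one split. Branching on the two sides of a real hyperplane is free.
- A Chvátal–Gomory cut costs one split and one conflict. A split cut costs one split and two conflicts. A disjunctive cut from an established disjunction costs one conflict per term.
- Learning, storing and resolving disjunctions of inequalities is free, as is every other propositional inference.

Hence a lower bound on the size of certificates bounds, up to a constant factor, the length of every computation composed of such steps, a disjunctive cut being counted once per term.

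### 2.3. Virtual points

A *virtual point* is a real-valued map $w$ on the set of affine functions such that

$$w(\rho\ell+\theta)=\rho\,w(\ell)+\theta\qquad\forall\rho,\theta\in\mathbf R.\tag{2.1}$$

Additivity is not required. A virtual point defines an assignment: $\ell\ge0$ is true if $w(\ell)\ge0$, and $\ell>0$ is true if $w(\ell)>0$.

We say that $w$ *respects* a triple $\ell_1,\ell_2,\ell_3$ if some $Y\in\mathbf R^n$ satisfies $\operatorname{sign}\ell_i(Y)=\operatorname{sign}w(\ell_i)$ for $i=1,2,3$.

**Lemma 2.1.** *For every conflict in $\mathbf R^n$ there are at most $n$ triples such that no virtual point respecting all of them violates the conflict.*

**Proof:** By Helly's theorem we may suppose that the conflict consists of $j\le n+1$ inequalities, with functions $\ell_1,\dots,\ell_j$. By Motzkin's transposition theorem [14] there are $u_i\ge0$ such that $\sum u_i\ell_i$ is a constant $\theta\le 0$. Moreover, if $\theta=0$, then $u_i>0$ for some strict inequality.

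Put $S_i=u_1\ell_1+\dots+u_i\ell_i$ and take the triples $(S_{i-1},u_i\ell_i,S_i)$, $i=2,\dots,j$. Suppose that $w$ respects them and makes all $j$ inequalities true. Induction gives $w(S_i)\ge0$, with strict inequality once a strict inequality with a positive multiplier has been added. This contradicts $w(S_j)=\theta$. ∎

## 3. TWO COUNTING LEMMAS

Throughout the paper

$$m\ge5,\qquad N=2^m,\qquad I=\{0,1,\dots,N-1\},\qquad r=\lceil N^{3/5}\rceil .$$

Then $r^2\ge2N$ and $2\le r\le N/2$.

Let $f:I\to\mathbf R$ and $\delta\ge0$. An affine function $L$ of one variable is a *δ-line* of $f$ if its *support*

$$S(L)=\{a\in I\mid |f(a)-L(a)|\le\delta\}$$

has at least $r$ elements. The slope of such a line is a *δ-slope* of $f$ at every $a\in S(L)$. A point $a$ is *δ-ambiguous* for $f$ if two δ-slopes at $a$ differ by more than $24N\delta$.

**Lemma 3.1.** *For any $f$ and any $\delta\ge0$ there are at most $2N^{4/5}$ δ-ambiguous points.*

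**Proof:** Let $L_1,\dots,L_J$ be δ-lines whose supports pairwise share at most one point. Choose $r$ points in each support, and let $\mu(a)$ be the number of times $a$ is chosen. Then

$$(Jr)^2\le N\sum_{a}\mu(a)^2\le N(Jr+J^2).$$

Since $r^2\ge2N$, we get $J\le2N/r$. Take such a family with $J$ maximal.

The support of any δ-line $L$ shares two points with some $S(L_j)$. At these two integers $|L-L_j|\le2\delta$, so the slopes of $L$ and $L_j$ differ by at most $4\delta$. Therefore

$$|f(a)-L_j(a)|\le\delta+2\delta+4\delta(N-1)\le4N\delta\qquad\forall a\in S(L).$$

For an ambiguous point $a$, apply this to both of its lines. We obtain $L_j,L_{j'}$ whose slopes differ by more than $24N\delta-8\delta\ge16N\delta$, while $|L_j(a)-L_{j'}(a)|\le8N\delta$. For a given pair with such slopes, the last inequality holds for at most one integer $a$. Hence the number of ambiguous points is at most $J^2/2\le2N^2/r^2\le2N^{4/5}$. ∎

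Let $Z\subset I\times I$. A pair $(a,b)\in Z$ is *isolated in* $Z$ if there are no $A\subset I$ and $b'\ne b$ with

$$a\in A,\qquad |A|=r,\qquad A\times\{b,b'\}\subset Z.\tag{3.1}$$

The next statement is a case of the Kővári–Sós–Turán bound [15].

**Lemma 3.2.** *Every set $Z$ has at most $2N^{9/5}$ isolated pairs.*

**Proof:** Let there be $E$ isolated pairs, $d_a$ of them with first coordinate $a$. For $b\neq b'$, fewer than $r$ values of $a$ make both $(a,b)$ and $(a,b')$ isolated. Thus

$$E^2/N-E\le\sum_a d_a(d_a-1)\le(r-1)N^2,$$

and $E\le N+\sqrt{r-1}\,N^{3/2}\le2N^{9/5}$. ∎

## 4. THE COMMUTATIVITY PROBLEM

### 4.1. Setting of the problem

Let $t$ run over $0,\dots,m-1$. The variables are $\alpha_t,\beta_t$ and the block

$$x=(\xi;\ p_t;\ q_t;\ \bar p_t;\ \bar q_t)\in\mathbf R^{4m+1}.$$

We abbreviate $P=\sum2^tp_t$, $Q=\sum2^tq_t$ and $M=N^5$. The notation $v=\zeta\circ v'$ stands for the four linear inequalities

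$$0\le v\le M\zeta,\qquad 0\le v'-v\le M(1-\zeta).$$

For $\zeta\in\{0,1\}$ and $0\le v'\le M$ they say that $v=\zeta v'$. This is the usual linearization of a product [16].

Consider the problem of maximizing

$$g=\sum_t2^t(\bar q_t-\bar p_t)\tag{4.1}$$

under the linear constraints

$$\begin{gathered}0\le\xi\le N^4,\qquad0\le\alpha_t\le1,\qquad 0\le\beta_t\le1,\\ p_t=\alpha_t\circ\xi,\qquad q_t=\beta_t\circ\xi,\qquad\bar p_t=\beta_t\circ P,\qquad\bar q_t=\alpha_t\circ Q\end{gathered}\tag{4.2}$$

and the disjunctions

$$(\alpha_t\le0)\vee(\alpha_t\ge1),\qquad(\beta_t\le0)\vee(\beta_t\ge1).\tag{4.3}$$

Write $a_t$ for the binary digits of $a\in I$. The feasible points are the points $X(a,b,s)$, with $a,b\in I$ and $0\le s\le N^4$, given by

$$\alpha_t=a_t,\qquad\beta_t=b_t,\qquad x=s\,e(a,b),\qquad e(a,b)=(1;\ a_t;\ b_t;\ a\,b_t;\ b\,a_t).$$

At each of them $g=sab-sab=0$. So the optimal value is $0$.

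### 4.2. Construction of virtual points

Every affine function $\ell$ is uniquely the sum of a linear function $\lambda(x)$, called its *x-part*, and an affine function of the remaining variables. In Sections 5 and 6 there will be more remaining variables. This does not affect the construction.

For a linear function $\lambda$ put $\varphi_\lambda(a,b)=\lambda(e(a,b))$. The form of $e(a,b)$ shows that

$$\varphi_\lambda(a,b)=f^0_\lambda(a)+h^0_\lambda(b)+a\,h_\lambda(b)+b\,f_\lambda(a),\qquad f_\lambda(a)=\sum_t\lambda[\bar q_t]\,a_t .\tag{4.4}$$

Here $\lambda[\bar q_t]$ is the coefficient of $\bar q_t$ in $\lambda$, and $f^0_\lambda,h^0_\lambda,h_\lambda$ are some functions on $I$.

Define the *scale* $\tau_\lambda(a,b)$ as follows. It is $0$ if $\varphi_\lambda(a,b)=0$. Otherwise it is the least number $2^j\|\lambda\|$, $j\in\mathbf Z$, that is at least $|\varphi_\lambda(a,b)|$, where $\|\cdot\|$ is a fixed norm. Thus

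$$|\varphi_\lambda|\le\tau_\lambda\le2|\varphi_\lambda|,\qquad\tau_{\rho\lambda}=|\rho|\,\tau_\lambda.$$

The following lemma is akin to the lemma of Goemans on geometrically decreasing sums, see [17].

**Lemma 4.1.** *The function $\tau_\lambda$ takes at most $D=26m^2$ values on $I\times I$.*

**Proof:** List its nonzero values in increasing order and keep the first, the third, and so on. Let $R\le N^2$ be the number of values kept, and choose a pair $(a,b)$ for each of them. Every resulting number $|\varphi_\lambda(a,b)|$ is more than twice the preceding one. Hence the $2^R$ subset sums of the chosen numbers $\varphi_\lambda(a,b)$ are distinct, and so are the subset sums of the vectors $e(a,b)$.

These vectors have coordinates in $I$, so $2^R\le(N^3)^{4m+1}$. The number of values is therefore at most $2R+1\le6m(4m+1)+1\le26m^2$. ∎

Fix $(a,b)$ and define a number $\kappa_{ab}(\lambda)$ by looking at the $2\tau_\lambda(a,b)$-slopes of $f_\lambda$ at $a$:

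- if there is no such slope, or if $0$ is one of them, then $\kappa_{ab}(\lambda)=0$;
- otherwise $\kappa_{ab}(\lambda)$ is any one of them.

Multiplying $\lambda$ by $\rho\ne0$ multiplies all these slopes by $\rho$. We may therefore make the choice once on each line through the origin, so that $\kappa_{ab}(\rho\lambda)=\rho\,\kappa_{ab}(\lambda)$.

Informally, $\kappa_{ab}$ is a derivative with respect to $a$ that vanishes on each binary digit of $a$ and equals $1$ on $a$ itself. It cannot be additive, but we shall see that a fixed triple of functions rarely detects this.

Let $X$ be a point whose $x$-block is $s\,e(a,b)$, and let $\eta>0$. For $\ell$ with $x$-part $\lambda$ put

$$w(\ell)=\ell(X)+\eta\,\kappa_{ab}(\lambda).\tag{4.5}$$

This map satisfies (2.1), so it is a virtual point.

**Lemma 4.2.**
1) *If $\ell$ contains at most one of the variables $\bar q_t$, then $w(\ell)=\ell(X)$.*
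2) *If the $x$-part of $\ell$ is $g$, then $w(\ell)=\ell(X)+\eta$.*

**Proof:** 1) The function $f_\lambda$ depends on at most one binary digit, so it takes the value $f_\lambda(a)$ at no fewer than $N/2\ge r$ points. Hence $0$ is a δ-slope at $a$ for every $\delta\ge0$.

2) We have $\varphi_g\equiv0$, $\tau_g\equiv0$ and $f_g(a)=a$. The only $0$-slope of $f_g$ is $1$. ∎

**Lemma 4.3.** *Let $\lambda_1,\dots,\lambda_j$ be linear functions of $x$, and let each $\tau_{\lambda_i}$ have a constant value $\tau_i$ on a set $Z\subset I\times I$. Suppose that $(a,b)\in Z$ is not isolated in $Z$ and that, for each $i$, the point $a$ is not $2\tau_i$-ambiguous for $f_{\lambda_i}$. Then there is $d\in\mathbf R^{4m+1}$ with*

$$|\lambda_i(d)-\kappa_{ab}(\lambda_i)|\le100N\,|\varphi_{\lambda_i}(a,b)|,\qquad i=1,\dots,j.\tag{4.6}$$

**Proof:** Take $A$ and $b'$ as in (3.1), and choose $a'\in A\setminus\{a\}$. Let $d$ have the coordinates $\bar q_t=(a'_t-a_t)/(a'-a)$, all other coordinates being zero. For every $\lambda$ we then have

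$$\lambda(d)=\frac{f_\lambda(a')-f_\lambda(a)}{a'-a}.\tag{4.7}$$

Let $\lambda=\lambda_i$. By (4.4), for all $a''\in I$,

$$\frac{\varphi_\lambda(a'',b)-\varphi_\lambda(a'',b')}{b-b'}=f_\lambda(a'')-L(a''),$$

where

$$L(a'')=-\frac{h_\lambda^0(b)-h_\lambda^0(b')+a''\,\big(h_\lambda(b)-h_\lambda(b')\big)}{b-b'}$$

is affine in $a''$. For $a''\in A$ the left-hand side is at most $2\tau_i$ in absolute value. Thus $L$ is a $2\tau_i$-line of $f_\lambda$ whose support contains $A$.

In particular, a $2\tau_i$-slope at $a$ exists, and so $\kappa_{ab}(\lambda)$ is such a slope. Since $a$ is not ambiguous, $\kappa_{ab}(\lambda)$ differs from the slope of $L$ by at most $48N\tau_i$. By (4.7), $\lambda(d)$ differs from the slope of $L$ by at most $4\tau_i$. Finally, $48N\tau_i+4\tau_i\le50N\tau_i\le100N|\varphi_\lambda(a,b)|$. ∎

### 4.3. The lower bound

Choose independently and uniformly

$$a,b\in I,\qquad s\in\{1,\dots,N^4\},\qquad\eta\in\{1,\dots,N^2\},\tag{4.8}$$

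and let $w$ be the virtual point (4.5) with $X=X(a,b,s)$. Then

$$w(\ell)=s\,\varphi_\lambda(a,b)+\psi_\ell(a,b)+\eta\,\kappa_{ab}(\lambda),\tag{4.9}$$

where $\psi_\ell$ is the contribution of the constant term and of the variables outside $x$. Neither $\psi_\ell$ nor $\kappa_{ab}$ depends on $s$ or $\eta$.

**Lemma 4.4.** *For any fixed affine functions $\ell_1,\ell_2,\ell_3$, the probability that $w$ does not respect them is at most $Cm^6N^{-1/5}$, where $C$ is an absolute constant.*

**Proof:** Let $\lambda_i$ be the $x$-parts and $\varphi_i=\varphi_{\lambda_i}$. Partition $I\times I$ into at most $D^3$ classes according to the values of $\tau_{\lambda_1},\tau_{\lambda_2},\tau_{\lambda_3}$. Discard a pair $(a,b)$ if it is isolated in its class, or if $a$ is $2\tau_{\lambda_i}(a,b)$-ambiguous for $f_{\lambda_i}$ for some $i$. By Lemmas 3.1, 3.2 and 4.1, the discarded pairs have total probability at most $(2D^3+6D)N^{-1/5}$.

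Fix a remaining pair and a value of $\eta$. Take $d$ from Lemma 4.3, and let $Y$ be obtained by adding $\eta d$ to the $x$-block of $X$. Then

$$|\ell_i(Y)-w(\ell_i)|\le100N^3|\varphi_i(a,b)|,\qquad i=1,2,3.$$

If $\varphi_i(a,b)=0$, the two values are equal. Otherwise their signs agree unless $|w(\ell_i)|\le100N^3|\varphi_i(a,b)|$. By (4.9), this happens for at most $200N^3+1$ of the $N^4$ values of $s$.

The total probability of failure is at most $(2D^3+6D)N^{-1/5}+603/N$. ∎

**Lemma 4.5.** *If $\ell$ has integer coefficients and an integer constant term, then $0<w(\ell)<1$ holds with probability at most $1/N$.*

**Proof:** Fix $(a,b)$. In (4.9) the numbers $\varphi_\lambda(a,b)$ and $\psi_\ell(a,b)$ are integers. If $\varphi_\lambda(a,b)\ne0$, then for each $\eta$ at most one value of $s$ gives $0<w(\ell)<1$.

Let $\varphi_\lambda(a,b)=0$, so that $\tau_\lambda(a,b)=0$. If $\kappa_{ab}(\lambda)=0$, then $w(\ell)$ is an integer. Otherwise $\kappa_{ab}(\lambda)$ is the nonzero slope of a line through two points of the graph of the integer-valued function $f_\lambda$. Then $|\kappa_{ab}(\lambda)|\ge1/N$, and at most $N$ of the $N^2$ values of $\eta$ give $0<w(\ell)<1$. ∎

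From these lemmas we obtain

**Theorem 4.1.** *Problem* (4.1)–(4.3) *has optimal value $0$. Every certificate of the bound $g<1$, or of the bound $g\le0$, in the $6m+1$ variables of the problem has size*

$$\Omega\big(2^{m/5}/m^7\big).$$

*This holds even if all variables are declared integer.*

**Proof:** Each inequality in (4.2) and (4.3) contains at most one $\bar q_t$, and $X(a,b,s)$ is feasible. By Lemma 4.2, every virtual point of the family (4.8) satisfies all constraints and has $w(g)=\eta\ge1$. So each of them violates some member of the certificate.

By Lemmas 2.1 and 4.4, a fixed conflict is violated with probability at most $(6m+1)Cm^6N^{-1/5}$. By Lemma 4.5, a fixed split is violated with probability at most $1/N$. These probabilities must sum to at least $1$. ∎

**Corollary 4.1.** *The polytope in $\mathbf R^n$, $n=6m+1$, defined by* (4.2) *and $g\ge1$ contains no integer point. It is given by $20m+3$ inequalities with $O(n)$-bit coefficients. Every proof of this integer infeasibility composed of the steps of Section* 2.2 *has length $2^{\Omega(n)}$.*

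**Remark.** For a pure 0–1 problem with polynomially bounded integer coefficients, certificates of polynomial size always exist. The partial sums of each constraint, and of the objective, take polynomially many values. Conflicts that track these values reduce the problem to propositional logic. The difficulty found in Theorem 4.1 therefore belongs to the linear part of the solution scheme. Indeed, commutativity of standard Boolean multiplier circuits has short resolution proofs [18].

## 5. NEAR OPTIMALITY OF THE COMPLETE FAMILY OF PARTIAL PROBLEMS

We now keep only $2^T$ of the pairs $(a,b)$, chosen so that no conflict can serve many of them. Put $m=10T+5$, so that $2N^{-1/5}=4^{-T}$.

Let $\mathcal E$ be the family consisting of the following subsets of $I\times I$:

1) for each subspace $U\subset\mathbf R^{4m+1}$, the set of pairs isolated in $Z_U=\{(a,b)\mid e(a,b)\in U\}$;

2) for each linear function $\lambda$, the set of pairs $(a,b)$ such that $a$ is $0$-ambiguous for $f_\lambda$.

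By Lemmas 3.1 and 3.2, each member of $\mathcal E$ has density at most $4^{-T}$ in $I\times I$.

**Lemma 5.1.** *There are a number $K=O(T)$ and a map $H:\{0,1\}^T\to I\times I$, computed by a Boolean circuit with $O(T^3)$ gates, such that $|H^{-1}(E)|<K$ for all $E\in\mathcal E$.*

**Proof:** The set $Z_U$ is determined by the span of the vectors $e(a,b)$ lying in $U$, and hence by at most $4m+1$ pairs. So there are at most $(N^2+1)^{4m+1}$ sets of the first kind.

A point $a$ is $0$-ambiguous exactly when $(a,f_\lambda(a))$ lies on two different lines, each containing at least $r$ points of the graph of $f_\lambda$. A set of the second kind is thus determined by the collinear triples of this graph. Collinearity of a given triple is a homogeneous linear equation in the $m$ coefficients of $f_\lambda$. The set of satisfied equations is determined by a basis chosen among them, so there are at most $(N^3+1)^m$ sets of the second kind. Altogether $|\mathcal E|\le2^{9m^2}$.

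Identify $I\times I$, through binary digits, with the field of $2^{2m}$ elements in a polynomial basis. Embed $\{0,1\}^T$ in this field by padding with zeros. Let $K=\lceil9m^2/T\rceil+1$, and let $H$ be a uniformly random polynomial of degree less than $K$. By interpolation, its values at any $K$ distinct points are independent and uniform. Hence the probability that $|H^{-1}(E)|\ge K$ for some $E\in\mathcal E$ is at most

$$2^{9m^2}\cdot2^{TK}\cdot4^{-TK}\le2^{-T}.$$

Horner's scheme evaluates $H$ with $O(Km^2)=O(T^3)$ gates. ∎

Fix such a circuit, made of negations and conjunctions. Give it input variables $z_1,\dots,z_T$ subject to

$$0\le z_t\le1,\qquad(z_t\le0)\vee(z_t\ge1).\tag{5.1}$$

For each gate introduce a continuous variable $v$. For the negation of $v'$ impose $v=1-v'$, and for the conjunction of $v',v''$ impose

$$v\ge0,\qquad v\le v',\qquad v\le v'',\qquad v\ge v'+v''-1.$$

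When $z\in\{0,1\}^T$, these linear constraints force the correct value of every gate. Identify the outputs with $\alpha_t,\beta_t$ and add the linear constraints (4.2). The disjunctions (4.3) are now unnecessary. Let $\mathcal P_T$ be the problem of maximizing $g$ on the resulting set.

**Theorem 5.1.** *The problem $\mathcal P_T$ has $T$ binary variables, $O(T^3)$ continuous variables and linear inequalities, $O(T)$-bit integer coefficients, and optimal value $0$. The bound $g\le0$ has a certificate consisting of $2^T$ conflicts. Every certificate of this bound in the variables of $\mathcal P_T$ contains*

$$\Omega\big(2^T/T^2\big)$$

*conflicts, however many splits on the binary variables it uses.*

**Proof:** Only the last assertion needs proof. Replacing a conflict by an inconsistent subset preserves the certificate property. We may thus suppose that all conflicts are minimal under inclusion.

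Fix $z$ and put $(a,b)=H(z)$. Let $X$ be the feasible point with this $z$ and with $x=s\,e(a,b)$. Choose $s\in(0,N^4)$ so that

$$\ell(X)=0\ \Rightarrow\ \varphi_\lambda(a,b)=0\tag{5.2}$$

for every function $\ell$ occurring in a conflict. This excludes only finitely many values of $s$. Then choose $\eta>0$ in (4.5) so small that, for these functions, $w(\ell)$ has the sign of $\ell(X)$ whenever $\ell(X)\ne0$.

By Lemma 4.2, $w$ satisfies all constraints, violates no split, and has $w(g)>0$. Hence it violates some conflict $\Lambda$, and we say that $\Lambda$ *serves* $z$. It suffices to show that a conflict serves fewer than $(4m+3)K=O(T^2)$ vectors.

Let $\Lambda$ serve $z$. The functions of $\Lambda$ that do not vanish at $X$ are positive there. The inequalities of $\Lambda$ whose functions vanish at $X$ must be inconsistent: otherwise a small step from $X$ towards a solution of them would satisfy all of $\Lambda$. By minimality, all functions of $\Lambda$ vanish at $X$. By (5.2) and (4.5), each of them satisfies

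$$\varphi_\lambda(a,b)=0,\qquad w(\ell)=\eta\,\kappa_{ab}(\lambda).\tag{5.3}$$

Replace every function in $\Lambda$ by its $x$-part. The resulting homogeneous system in $\mathbf R^{4m+1}$ is inconsistent, since adding a solution of it to the $x$-block of $X$ would give a solution of $\Lambda$. This system depends only on $\Lambda$. By Helly's theorem we can fix, independently of $z$, an inconsistent subsystem with functions $\lambda_1,\dots,\lambda_j$, where $j\le4m+2$.

Let $U$ be the common kernel of these functions. By (5.3) we have $(a,b)\in Z_U$, and all $\tau_{\lambda_i}$ vanish on $Z_U$. Suppose that $(a,b)$ is not isolated in $Z_U$ and that $a$ is not $0$-ambiguous for any $f_{\lambda_i}$. Then Lemma 4.3 gives $d$ with $\lambda_i(d)=\kappa_{ab}(\lambda_i)$ for all $i$. Since $w$ makes every inequality of $\Lambda$ true, (5.3) shows that $d$ solves the subsystem. This is a contradiction.

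Thus $H(z)$ lies in one of at most $4m+3$ members of $\mathcal E$ that depend only on $\Lambda$. Lemma 5.1 completes the proof. ∎

## 6. EXACT PENALTY AND MAXIMIZATION OF A k-FUNCTION OVER A BOX

An exact penalty transfers the lower bound to a problem without integer variables. As a system, a relation $v=\min(\ell,\ell')$ is written

$$v\le\ell,\qquad v\le\ell',\qquad(v\ge\ell)\vee(v\ge\ell').\tag{6.1}$$

On the box $\Pi=\{(\alpha,\beta,\xi)\}=[0,1]^{2m}\times[0,N^4]$ define

$$\begin{aligned}p_t&=\min(\xi,M\alpha_t),&\bar p_t&=\min(P,M\beta_t),&\mu_t&=\min(\alpha_t,1-\alpha_t),\\ q_t&=\min(\xi,M\beta_t),&\bar q_t&=\min(Q,M\alpha_t),&\nu_t&=\min(\beta_t,1-\beta_t),\end{aligned}\tag{6.2}$$

$$F=g-N^7\sum_t(\mu_t+\nu_t).$$

Since $\min(\ell,\ell')=\ell-(\ell-\ell')^+$, the k-function $F$ is written with $6m$ cut-offs in two layers. In other words, it is computed by a ReLU network with $6m$ neurons, two hidden layers and skip connections. The inputs and neuron outputs are related to the inputs and the variables (6.2) by an invertible affine substitution.

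**Theorem 6.1.** *We have $\max_\Pi F=0$. Every certificate of the bound $F<1$ in the variables $\alpha,\beta,\xi$ and* (6.2) *has size $\Omega(2^{m/5}/m^7)$.*

**Proof:** If $\alpha,\beta$ are 0–1 vectors, then (6.2) gives a point $X(a,b,s)$ with $\mu=\nu=0$, and there $g=F=0$.

Changing one $\alpha_t$ by $\varepsilon$ changes $P$ by at most $NM|\varepsilon|/2$ and $\bar q_t$ by at most $M|\varepsilon|$. So it changes $g$ by at most $N^2M|\varepsilon|=N^7|\varepsilon|$. The same holds for $\beta_t$. Rounding $(\alpha,\beta)$ to a nearest 0–1 vector gives $g\le N^7\sum(\mu_t+\nu_t)$, that is, $F\le0$ on $\Pi$.

Now take the virtual points (4.8), with $\mu=\nu=0$ in the base point. Every inequality describing $\Pi$ and (6.2) contains at most one $\bar q_t$. By Lemma 4.2, these virtual points satisfy all constraints and have $w(F)=\eta\ge1$. Formula (4.9) and Lemma 4.4 are unchanged, and we conclude as in Theorem 4.1 with $n=8m+1$. ∎

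Thus a method of network verification needs exponentially many steps on this network if it is composed of the steps of Section 2.2 applied to inputs and neuron outputs.

## 7. CERTIFICATES IN σ-EXTENSIONS

A *σ-extension* of a system is obtained by successively adding variables $v=\min(\ell,\ell')$, together with the conditions (6.1). Here $\ell,\ell'$ are affine in the variables already present. Maxima are obtained by a change of sign. Every solution extends uniquely, so a certificate for the extension proves that the original system has no solution.

Consider the problem

$$\max\{(c,y)\mid Ay\le b,\ \ y\in[0,1]^n,\ \ y_1,\dots,y_T\in\{0,1\}\}\tag{7.1}$$

with rational data, the binary conditions being written as in (5.1). Any mixed 0–1 problem with explicit bounds on its variables can be rescaled to this form. In particular, this applies to the problems of Sections 4 and 5.

**Theorem 7.1.** *Given* (7.1) *and a rational $\gamma$, one can construct in polynomial time a σ-extension and a list of conflicts in it with the following property: if the bound $(c,y)\le\gamma$ is true, then the list is a certificate of it.*

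**Proof:** We compute the multipliers of the partial problem by a circuit and multiply by them digit by digit.

Clear denominators. Put $h_0=(c,y)-\gamma$ and $h_1=1$. Let $h_i\ge0$, $i\ge2$, be all the linear constraints, followed by the terms $-y_t\ge0$ and $y_t-1\ge0$ of the disjunctions. Write $h_i=\sum_{j=0}^nh_{ij}y_j$ with $y_0=1$ and integer $h_{ij}$.

Suppose that the bound is true. By Motzkin's theorem, for every $z\in\{0,1\}^T$ there are integers $u_i\ge0$, equal to zero on the terms not selected by $z$, such that

$$\sum_iu_ih_i\equiv0,\qquad u_0+u_1>0.\tag{7.2}$$

Linear programming is solvable in polynomial time [14]. So we can construct in polynomial time a Boolean circuit that computes from $z$ the binary digits $u_{ik}$ of such a vector, whenever one exists.

For each $j$ consider the sums $\sum_{i,k}2^k|h_{ij}|u_{ik}$, taken separately over $h_{ij}>0$ and over $h_{ij}<0$. After writing $|h_{ij}|$ in binary, each is a sum of polynomially many wires with weights that are powers of two. Extend the circuit by full adders that compute both sums to the same number of digits, keeping all carries and using a zero wire for missing digits. By (7.2), the two results coincide for every $z$.

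We now build the σ-extension. The input wires are $y_1,\dots,y_T$. A negation is the affine function $1-\omega$, and a conjunction is a new variable $\min(\omega,\omega')$. For each wire $\omega$ and each $j=0,\dots,n$ we also add the variable $\omega^j=\min(\omega,y_j)$.

The list consists of the conflicts expressing the implications below. Each implication takes a bounded number of conflicts, one for each inequality of the conclusion and each case of the relevant condition (6.1).

1) For each gate and each choice of input values, these values imply the output value.

2) The equation $\omega=0$ implies $\omega^j=0$, and $\omega=1$ implies $\omega^j=y_j$. Here the bounds $0\le y_j\le1$ are used.

3) Take an adder with inputs $\omega_1,\omega_2,\omega_3$, sum digit $\omega_4$ and carry $\omega_5$. In each of its eight states, the conclusions of 2) imply

$$\omega_1^j+\omega_2^j+\omega_3^j=\omega_4^j+2\omega_5^j.$$

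Likewise, if corresponding digits $\omega,\tilde\omega$ of the two results have equal values, the conclusions of 2) imply $\omega^j=\tilde\omega^j$.

4) The conclusions of 3) do not depend on $z$. Together with $\omega^j=0$ for the zero wire, they linearly imply

$$\sum_{i,k}2^kh_{ij}\,u_{ik}^{\,j}=0,\qquad j=0,\dots,n.\tag{7.3}$$

5) Put $G_{ik}=\sum_jh_{ij}u_{ik}^{\,j}$. If the wire $u_{ik}$ has value $0$, the conclusions of 2) imply $G_{ik}\ge0$. If it has value $1$, they give $G_{ik}=h_i$. Together with $h_0>0$ for $i=0$, and with $h_i\ge0$ for $i\ge2$, they then imply $G_{ik}\ge0$, and also $G_{ik}>0$ when $i\le1$.

Finally, for every pair $(i,k)$ with $i\le1$ we include the conflict formed by (7.3), all inequalities $G_{i'k'}\ge0$, and $G_{ik}>0$. It is inconsistent because the equations (7.3) add up to $\sum_{i,k}2^kG_{ik}=0$.

Suppose that an assignment satisfies the extended system and $h_0>0$, and violates none of the conflicts in 1)–5). Choosing a true term in each disjunction of (7.1) defines a vector $z$. By 1), the assignment makes true the equations giving each wire its value at $z$. By 2)–4), it makes (7.3) true. By 5) and (7.2), it makes all $G_{ik}\ge0$ true, and also $G_{ik}>0$ for some pair with $i\le1$. So it violates one of the final conflicts. ∎

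**Remark.** Theorem 7.1 is not a polynomial algorithm, because the propositional check may still be hard. Together with Theorem 5.1 it shows that the σ-operation can reduce the number of linear programs in a certificate from almost $2^T$ to a polynomial in $T$.
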